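\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}

\title{\bf Near-Oracle System Identification under Unknown Piecewise-Regular Noise and an Unknown Rate of Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How accurately a dynamical system can be learned from $T$ transitions depends on its disturbances. The error is of order $T^{-1/2}$ for Gaussian noise, $T^{-1}$ for uniform noise, and zero for sparse attacks. We study what is lost when the regime is unknown. The system is nonlinear and linearly parameterized, and its noise is i.i.d.\ but may be overwritten by an adversary with conditional probability at most $p$ at each time. We give one estimator that uses neither $p$ nor the noise law, and prove a finite-sample oracle inequality for it in a robust Hellinger distance. The inequality holds in every direction in which the noise law consists of $k$ monotone log-concave or log-convex pieces, possibly separated by atoms, provided that the features have norm at most $T$. It needs no symmetry, unimodality, moment or stability condition. We also prove a lower bound for estimators that know both the law and $p$. For noise with independent components and well-excited bounded or Gaussian features, the two bounds agree up to logarithms, constants of the system, and a rescaling of $T$ and $p$ by powers of $k$. The resulting rates include exact recovery, every power $T^{-1/\alpha}$ with $0<\alpha\le2$, and a regime in which noise and attacks together cost polynomially more than the sum of their separate costs. The results are statistical: we do not give an efficient algorithm.
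\end{abstract}

\section{Introduction}\label{sec:intro}

A controller designed from data depends on a fitted model, and that model must often be obtained from one uninterrupted run of the plant. We study this task for the system
\begin{equation}\label{system}
x_{t+1}=\bar A\phi(x_t)+w_t,\qquad t=0,\dots,T-1 .
\end{equation}
The states $x_t\in\R^n$ are observed, the measurable basis $\phi:\R^n\to\R^m$ is known, and the matrix $\bar A\in\R^{n\times m}$ is to be estimated. We call $z_t=\phi(x_t)$ the feature vector.

The attainable accuracy varies greatly with the disturbances $w_t$. Least squares has error of order $T^{-1/2}$ under Gaussian noise \cite{simchowitz}. Set-membership methods reach $T^{-1}$, up to logarithms, under uniform noise \cite{li}. The $\ell_1$-norm estimator is exact under sparse attacks without noise \cite{kl-l1}. Each method is built for its own regime.

Kim and Lavaei \cite{kl} pointed out that the regime is rarely known beforehand, and showed that the Huber estimator with threshold $\mu$ serves two of them. Its error is $\mathcal O(T^{-1/2})$ under zero-mean independent noise if the noise is symmetric or the basis is linear, and $\mathcal O(\mu)$ under sparse attacks. The extended version \cite{kl-journal} also treats simultaneous noise and attacks, with an additional error term due to false detections. These results suggest a more demanding question: \emph{can one estimator do as well as an oracle that is told the noise law and the attack probability?}

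\medskip\noindent\textbf{Contribution.} We answer this question, up to the factors described below, for i.i.d.\ noise whose law has $k$ regular pieces (Definition \ref{def:regular}). Such a law may be asymmetric, multimodal or heavy-tailed, and may have jumps, poles, gaps and atoms.
\begin{enumerate}
\item We construct an estimator that depends only on the data and a confidence level. Theorem \ref{thm:upper} bounds its error in a distance determined by the true noise law and attack probability. The only condition on the trajectory is $\|z_t\|_2\le T$.
\item Theorem \ref{thm:lower} gives a lower bound in the same distance. It holds for the oracle, for every basis, and for every law of a noise component that is independent of the other components.
\item For well-excited bounded or Gaussian features, both bounds reduce to one modulus $\omega_p(m/T)$ of the noise law. They differ by logarithms, constants of the system, and powers of $k$ multiplying $p$ and $m/T$. Some loss in $k$ and in $p$ is unavoidable (Remark \ref{rem:limits}).
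\end{enumerate}

Adaptation to an unknown innovation law is classical when the law is fixed, its Fisher information is finite, and $T\to\infty$ \cite{kreiss}. The faster rates for known singular densities are also classical \cite{ih}, as is the Hellinger modulus as a benchmark \cite{dl}. The $\rho$-estimators of \cite{bbs} handle unknown error laws robustly, but their bounds pay for the model used to approximate the error density.

The closest work is by Compton and Valiant \cite{cv}, for location, and Compton and Schramm \cite{cs}, for regression with i.i.d.\ sub-Gaussian covariates. They attain the Hellinger modulus for uncontaminated mixtures of symmetric log-concave densities with a common center. Their class and ours overlap, and neither contains the other. We use their idea of comparing interval counts, which rests on a thresholding inequality from \cite{pjl}, and a decomposition from the lower bound in \cite{cs}. Estimation by making residuals independent of regressors goes back at least to \cite{manski}. Our main new step, Lemma \ref{lem:unmix}, passes from a mixture of shifts of the noise to a single shift without symmetry or unimodality. To our knowledge, near-oracle adaptation over our class is new even for i.i.d.\ regression.

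\medskip\noindent\textbf{Outline.} Section \ref{sec:form} gives the model and the benchmark, and Section \ref{sec:est} defines the estimator. The main results are in Section \ref{sec:main} and explicit rates are in Section \ref{sec:ex}. Sections \ref{sec:pf1} and \ref{sec:pf2} contain the proofs, and Section \ref{sec:concl} concludes.

\medskip\noindent\textbf{Notation.} The letters $C,c$ denote positive absolute constants that may change between lines, and we assume $T\ge5$. For a law $F$ on $\R$, its shift is $F_s(\cdot)=F(\cdot-s)$. We write $*$ for convolution, $\TV$ for total variation distance, and $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Intervals may be unbounded or single points. For a confidence parameter $\delta\in(0,1)$, set
\[
d=(n+m)\log T+\log(1/\delta),\qquad \varepsilon=d/T .
\]

\section{Problem Formulation and Core Assumptions}\label{sec:form}

This section introduces the disturbance model, the class of noise laws, and the benchmark. Let $(\mathcal F_t)$ be a filtration to which the states are adapted.

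\begin{assumption}[Noise and Attacks]\label{as:model}
There are identically distributed vectors $\eta_t\in\R^n$ such that $\eta_t$ is $\mathcal F_{t+1}$-measurable and independent of $\mathcal F_t$, and
\[
\PP(w_t\ne\eta_t\mid\mathcal F_t)\le p\qquad\text{for all }t .
\]
\end{assumption}

The adversary may know $\bar A$, the past and the current noise, and its attacks may have any size. The case $p=0$ is pure noise, and $\eta_t=0$ is pure attack. For $q\in\R^n$, let $F^q$ be the law of $q^\top\eta_t$.

The next assumption is used only to turn Theorem \ref{thm:upper} into a Euclidean error bound.

\begin{assumption}[Excitation]\label{as:exc}
There are $\lambda_0,\gamma_0>0$ such that
$\PP(|u^\top z_t-b|\ge2\lambda_0\mid\mathcal F_{t-1})\ge4\gamma_0$
for all $t\ge1$, all unit vectors $u$ and all $b\in\R$.
\end{assumption}

\begin{remark}
Suppose, as in \cite{kl}, that $\phi$ is $L$-Lipschitz and the coordinates of $w_t$ are conditionally $\sigma$-sub-Gaussian. If $\operatorname{Cov}(z_t\mid\mathcal F_{t-1})\succeq\lambda^2I$, the Paley--Zygmund inequality gives Assumption \ref{as:exc} with $\lambda_0=\lambda/4$ and $\gamma_0=c\lambda^4/(\sqrt nL\sigma)^4$. The excitation condition in \cite{kl} is uncentered. We need centering because our noise has an arbitrary location, so the coefficient of a constant feature is not identifiable.
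\end{remark}

\begin{definition}\label{def:regular}
A law on $\R$ is \emph{$k$-regular} if there are at most $k-1$ \emph{cut points}, which may carry atoms, with the following property. On each remaining open interval, called a \emph{piece}, the law has a density that is either identically zero, or positive, monotone, and log-concave or log-convex.
\end{definition}

Every log-concave law and every Student law is $4$-regular. More generally, consider a law with finitely many atoms and a density given by a finite formula involving arithmetic, $\exp$, $\log$ and comparisons. By o-minimality of the real exponential field \cite{wilkie}, it is $k$-regular, and $k$ does not depend on the numerical parameters in the formula. This covers finite mixtures of Gaussian, uniform, Gamma, Beta and Pareto laws, and their truncated or saturated versions.

\begin{definition}\label{def:mod}
For a law $F$ on $\R$ and $h,p,\xi\ge0$, let
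\[
D_p(h;F)=\sup_{|s|\le h}\ \inf_{P:\ \TV(P,F_s)\le p}H^2(P,F),\qquad
\omega_p(\xi;F)=\sup\{h\ge0: D_p(h;F)\le\xi\}.
\]
\end{definition}

Thus $D_p(h;F)$ measures the evidence that one observation gives about a shift of size at most $h$, after the adversary has done its best to hide the shift. It is nondecreasing in $h$ and is at most $2$. The following proposition bounds it from both sides.

\begin{proposition}\label{prop:D}
\textup{(a)} If $\int_E|dF-dF_s|\le p$, there is a law $P$ with $\TV(P,F_s)\le p$ and $H^2(P,F)\le\int_{E^c}(\sqrt{dF}-\sqrt{dF_s})^2$.

\textup{(b)} If $D_p(h;F)\le\xi$, then for every interval $J$ and every $|s|\le h$,
\[
|F(J+s)-F(J)|\le p+\xi+2\sqrt{\xi F(J)} .
\]
\end{proposition}

\begin{proof}
(a) Let $b=F_s(E)-F(E)=F(E^c)-F_s(E^c)$. Put $P=F$ on $E$. On $E^c$, start from $F_s$ and move its density pointwise toward that of $F$ so that the mass changes by $b$. Then $P$ is a probability law and $2\TV(P,F_s)=\int_E|dF-dF_s|+|b|\le2p$. The Hellinger bound holds pointwise.

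(b) Use $|\sqrt{P(J)}-\sqrt{F(J)}|\le H(P,F)$ in Definition \ref{def:mod}, with shift $-s$.
\end{proof}

\section{Swap-based System Identification}\label{sec:est}

For a candidate matrix $A$, write $r_t=x_{t+1}-Az_t$. If $A=\bar A$ and there is no attack, the law of $r_t$ does not depend on $z_t$. Replacing $r_t$ by the residual from another time should then leave every simple count nearly unchanged. Our estimator measures how many attacks would be needed to explain the changes that are observed.

Let $\zeta$ be uniform on $[-T^{-4},T^{-4}]$. We use the Lipschitz functions
\[
\psi_I(y)=\PP(y+\zeta\in I),\qquad W(y)=\min\{1,(y-1)_+,(5-y)_+\}.
\]
The first is a slightly smoothed indicator of the interval $I$. The second equals $1$ on $[2,4]$ and vanishes outside $[1,5]$.

A \emph{test} consists of a vector $q\in\R^n$, a unit vector $u\in\R^m$, a scale $\lambda\in[T^{-2},T]$ and an interval $I$. For an array $(g_{jt})$, write
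\[
\langle g_{jt}\rangle=\frac1{T^2}\sum_{j,t=0}^{T-1}W\Big(\frac{u^\top(z_j-z_t)}{\lambda}\Big)g_{jt}.
\]
The weight of the test and its counts before and after the swap are
\[
\gamma=\langle1\rangle,\qquad
U=\big\langle\psi_I(q^\top r_t-u^\top z_t)\big\rangle,\qquad
U'=\big\langle\psi_I(q^\top r_j-u^\top z_t)\big\rangle .
\]
Fix a sufficiently large absolute constant $C_0$. The \emph{score} $S(A)$ is the least $\pi\ge0$ such that
\begin{equation}\label{score}
|U-U'|\le C_0\big(\pi\gamma+\varepsilon+\sqrt{\varepsilon(U+U')}\big)\qquad\text{for every test.}
\end{equation}
Since $|U-U'|\le\gamma$, we have $S(A)\le1$. The \emph{swap estimator} is any $\hat A$ satisfying
\begin{equation}\label{swap}
S(\hat A)\le\inf_A S(A)+\varepsilon .
\end{equation}

\begin{remark}
The term $u^\top z_t$ matters. The residuals of a wrong candidate are blurred by its error, so a small atom or a narrow peak of the noise can disappear from their histogram. One of the tests cancels that error exactly. For this test, the fine structure reappears in $U$, while the swap displaces it in $U'$.
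\end{remark}

\section{Main Results: Matching the Oracle}\label{sec:main}

The first theorem bounds the total evidence separating the estimate from the truth. Proofs of the two theorems and their corollaries are given in Sections \ref{sec:pf1} and \ref{sec:pf2}.

\begin{theorem}\label{thm:upper}
Suppose that Assumption \ref{as:model} holds. With probability at least $1-\delta$, the following statements are true whenever $\max_{t<T}\|z_t\|_2\le T$.

\textup{(a)} $S(\bar A)\le p$.

\textup{(b)} Let $A$ be any matrix with $S(A)\le p+\varepsilon$, for example $\hat A$. For every $q\in\R^n$ and $k$ such that $F^q$ is $k$-regular, the error $\Delta=(\bar A-A)^\top q$ satisfies
\begin{equation}\label{oracle}
\frac1T\sum_{j,t=0}^{T-1}D_{Ck^3p}\Big(\big(|\Delta^\top(z_j-z_t)|-\|\Delta\|_2/T\big)_+;\,F^q\Big)\le Ck^5\,d\log^2T .
\end{equation}
\end{theorem}

\begin{remark}
The constants do not depend on the system or the noise law, and the law may vary with $T$. If an upper bound $p$ on the attack probability is available, then $\{A:S(A)\le p\}$ is a confidence set. By (a) its coverage needs no shape condition, and by (b) all its members obey \eqref{oracle}.
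\end{remark}

\begin{corollary}\label{cor:upper}
Suppose that Assumptions \ref{as:model} and \ref{as:exc} hold and $T\ge\max\{2/\lambda_0,Cd/\gamma_0\}$. With probability at least $1-2\delta-\PP(\max_{t<T}\|z_t\|_2>T)$, the following hold for all $q\in\R^n$.

\textup{(a)} If $F^q$ is $k$-regular, then
\begin{equation}\label{normupper}
\|(\hat A-\bar A)^\top q\|_2\le\frac2{\lambda_0}\ \omega_{Ck^3p}\Big(\frac{Ck^5d\log^2T}{\gamma_0T};\,F^q\Big).
\end{equation}

\textup{(b)} Let $F^q$ be any law giving mass at least $1/2$ to an interval of length $\sigma$. If $\beta=p+\sqrt{d\log T/(\gamma_0T)}$ is at most $c$, then $\|(\hat A-\bar A)^\top q\|_2\le C\sigma\beta/\lambda_0$.
\end{corollary}

\begin{remark}
Part (b) gives the rate $T^{-1/2}$, up to logarithms, for every i.i.d.\ noise law when $p=0$. With $\sigma=0$, it gives exact recovery under pure attacks of probability below an absolute constant. In both parts, $\gamma_0$ reduces the effective sample size but does not inflate $p$. Rare large features can therefore be exploited under attack, an effect studied for i.i.d.\ regression in \cite{dgkpx}.
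\end{remark}

The second theorem shows that evidence of order $m$, up to a logarithm, is needed even by the oracle.

\begin{theorem}\label{thm:lower}
Let the first coordinate of $\eta_t$ have any law $F$ and be independent of the other coordinates. Fix $p$, $\phi$, the law of $x_0$, and rows $2,\dots,n$ of $\bar A$. Let the first row be $\bar a_1=a_0+\theta$, where $a_0\in\R^m$, $r>0$, and $\theta\sim\mathcal N(0,r^2I/m)$ is drawn independently of $x_0$ and the noise. There is an attack on the first coordinate, satisfying Assumption \ref{as:model} for each $\theta$, under which every estimator $\hat a_1$ obeys
\begin{equation}\label{lower}
\PP\Big(\|\hat a_1-\bar a_1\|_2\le cr\ \text{ and }\ \sum_{t=0}^{T-1}D_p(|\theta^\top z_t|;F)\le\frac{cm}{\log T}\Big)\le\frac14 .
\end{equation}
The estimator may know everything about the model except $\theta$.
\end{theorem}

\begin{corollary}\label{cor:lower}
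In the setting of Theorem \ref{thm:lower}, suppose that either
\begin{enumerate}
\item[\textup{(i)}] $\|\phi(x)\|_2\le B$ for all $x$, or
\item[\textup{(ii)}] $\phi(x)=(x^{(2)},\dots,x^{(n)})$, rows $2,\dots,n$ of $\bar A$ vanish, and the $z_t$ are i.i.d.\ $\mathcal N(0,I)$. In this case put $B=C\sqrt{\log T}$.
\end{enumerate}
For every estimator and every
\begin{equation}\label{normlower}
0<h<\omega_p\Big(\frac{cm}{T\log T};\,F\Big),
\end{equation}
there are a first row and an attack satisfying Assumption \ref{as:model} for which $\|\hat a_1-\bar a_1\|_2>ch/B$ with probability at least $1/2$.
\end{corollary}

Compare \eqref{normupper} with \eqref{normlower}. In case (ii), $m=n-1$ and Assumption \ref{as:exc} holds with absolute constants. The bounds then agree jointly in $T$, $m$, $p$ and $F$, up to logarithms and the displayed powers of $k$. The same is true in case (i), up to $B/\lambda_0$, $\gamma_0$ and $1+n/m$, if Assumption \ref{as:exc} holds for all first rows and attacks.

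By a change of coordinates, Theorem \ref{thm:lower} also applies to noise $\eta_t=Mv_t$, where $M$ is invertible and $v_t$ has independent coordinates. The relevant directions $q$ are the rows of $M^{-1}$, and the swap estimator does not need to know them. For general dependent noise the upper bounds remain valid, but we do not claim that they are optimal.

\begin{remark}\label{rem:limits}
Three qualifications are in order.

\emph{A polynomial loss in $k$ is necessary.} In case (ii) with $p=0$ and fixed $m$, let $F$ be uniform on $100T^2$ independent standard Gaussian points. Then $k=100T^2+1$ and $D_0(h;F)=2$ for all $h>0$. Averaged over these points, the trajectory is within total variation $0.01$ of one driven by Gaussian noise, for which exact recovery is impossible. So no estimator satisfies \eqref{oracle} with $k^5$ replaced by $k^a$ for $a<1/2$.

\emph{Some inflation of $p$ is necessary.} Let $z_t\in\{0,1\}$ be fair coin flips. Let $x^{(1)}_{t+1}$ equal $0$ with probability $0.51$ and $1-2z_t$ otherwise. This is the model with coefficient $0$, no noise and $p=0.49$. It is also the model with coefficient $-1$, noise uniform on $\{0,1\}$ and $p=0.01$. An oracle recovers the coefficient exactly in either model for large $T$, but one estimator cannot do so in both. Unlike \cite{kl}, we do not cover every $p<1/2$, and we require identically distributed noise.

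\emph{Polynomial time should not be expected for the whole class.} The class contains a Gaussian law with a small atom. Exact recovery for this law is planted linear regression, for which \cite{cs} proves a statistical query lower bound and conjectures a gap between statistical and efficient estimation.
\end{remark}

\section{Examples}\label{sec:ex}

We now evaluate the modulus. By Corollaries \ref{cor:upper} and \ref{cor:lower}, $\xi$ should be read as $m/T$ up to logarithms. In this section only, the constants in $\lesssim$ and $\asymp$ may depend on $F$.

\begin{proposition}\label{prop:ex}
For all sufficiently small $p\ge0$ and $\xi>0$, the following hold.
\begin{enumerate}
\item[\textup{(a)}] If $F$ has an atom, then $\omega_p(\xi;F)=0$.
\item[\textup{(b)}] If $F$ is uniform on an interval, then $\omega_p(\xi;F)\asymp p+\xi$.
\item[\textup{(c)}] If $F$ has finite Fisher information, then $\omega_p(\xi;F)\asymp p+\sqrt\xi$.
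\item[\textup{(d)}] If $F$ has density $f(y)\propto|y|^{\alpha-1}e^{-y^2}(\mathbf 1\{y>0\}+b\mathbf 1\{y<0\})$ with $0\le b<1$, then
\[
\omega_p(\xi;F)\asymp
\begin{cases}
(p+\xi)^{1/\alpha},&0<\alpha\le1,\\
p+\xi^{1-1/\alpha}(p+\xi)^{2/\alpha-1},&1<\alpha<2.
\end{cases}
\]
\end{enumerate}
\end{proposition}

\begin{proof}
\textbf{Upper bounds.} Suppose $D_p(h;F)\le\xi$ with $h>0$, and apply Proposition \ref{prop:D}(b). By monotonicity it suffices to consider $h$ below a small constant.

In (a), take $J$ to be the atom and choose $|s|\le h$ with $F(J+s)=0$. This gives a contradiction. In (b), with $\alpha=1$, and in (d) with $\alpha\le1$, take $s=h$ and let $J$ have length $h$ and end at the left edge or at the origin, respectively. This gives $h^\alpha\lesssim p+\xi$. In (c), some interval of length $h$ has mass $\gtrsim h$, so a half-line $J$ gives $h\lesssim p+\sqrt\xi$.

For $1<\alpha<2$, choose $l_1>0$ such that $f$ increases on $(0,2l_1]$. For $h\le l\le l_1$, the choice $J=[-l,l]$ gives
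\[
hl^{\alpha-1}\lesssim p+\xi+\sqrt{\xi l^\alpha}.
\]
Put $l_0=((p+\xi)^2/\xi)^{1/\alpha}$, and let $l$ be the point of $[h,l_1]$ nearest to $l_0$. According as $l_0<h$, $l_0\in[h,l_1]$ or $l_0>l_1$, we obtain $h\lesssim\xi^{1/\alpha}$, $h\lesssim(p+\xi)l_0^{1-\alpha}$ or $h\lesssim p+\xi$. Each is at most the claimed order.

\textbf{Lower bounds.} By Proposition \ref{prop:D}(a) with $E=\R$ or $E=\emptyset$, we have $\omega_p(\xi;F)\ge h$ if $\|f-f_s\|_1\le\max\{p,\xi\}$ for all $|s|\le h$. This norm is $\lesssim|s|$ in (b) and (c), and $\lesssim|s|^{\min\{\alpha,1\}}$ in (d). In (c) we also have $H^2(F,F_s)\lesssim s^2$.

Only $1<\alpha<2$ with $p\le\sqrt\xi$ remains. For $2|s|\le l\le1$ and $E=[-l,l]$, integrating $|f'|$ and $((\sqrt f)')^2$ gives
\[
\int_E|f-f_s|\lesssim|s|l^{\alpha-1},\qquad\int_{E^c}(\sqrt f-\sqrt{f_s})^2\lesssim s^2l^{\alpha-2}.
\]
The choice $l=2|s|$ yields $H^2(F,F_s)\lesssim|s|^\alpha$, which settles $p\le\xi$. For $\xi\le p\le\sqrt\xi$, the choice $l=(p^2/\xi)^{1/\alpha}$ yields $\omega_p(\xi;F)\gtrsim pl^{1-\alpha}$, as required.
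\end{proof}

Under the conditions of Corollary \ref{cor:upper}, the swap estimator thus has error of order $1/T$, up to logarithms, for the uniform noise simulated in \cite{kl}. Part (d) shows that the two pure regimes do not determine the mixed one. Take $\alpha=3/2$ and $p=\xi^{3/4}$. Sampling alone costs $\xi^{2/3}$ and attacks alone cost $\xi^{3/4}$, but together they cost $(p\xi)^{1/3}=\xi^{7/12}$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:pf1}

If $d>T$, then $S\equiv0$ and \eqref{oracle} follows from $D_p\le2$. We therefore assume $d\le T$. Let $G^q$ be the law of $q^\top\eta_t+\zeta$, with $\zeta$ independent, so that $\E\psi_I(q^\top\eta_t+y)=G^q(I-y)$.

We start with a known bracketing bound. Its use with adaptively chosen data follows \cite{hrs}.

\begin{lemma}[\cite{bkms}; see also \cite{hrs}]\label{lem:bracket}
For every probability measure $Q$ on $\R^N$ and every $\beta\in(0,1/2)$, there are at most $(N/\beta)^{CN}$ pairs of measurable sets $B^-\subseteq B^+$ with $Q(B^+\setminus B^-)\le\beta$ such that every half-space lies between the members of some pair.
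\end{lemma}

The next lemma contains all the probability needed for the theorem.

\begin{lemma}\label{lem:conc}
Under Assumption \ref{as:model}, with probability at least $1-\delta$ the following holds whenever $\max_t\|z_t\|_2\le T$. Take any $q\in\R^n$, any $\|v\|_2\le1$, any interval $I$, and weights $W_t=W(b+g^\top z_t)$ with $|b|\le T^3$ and $\|g\|_2\le T^2$. Put $M=\frac1T\sum_tW_tG^q(I-v^\top z_t)$. Then
\[
\Big|\frac1T\sum_tW_t\psi_I(q^\top w_t+v^\top z_t)-M\Big|\le\frac{2p}T\sum_tW_t+C\big(\varepsilon+\sqrt{\varepsilon M}\big).
\]
\end{lemma}

\begin{proof}
The functions $\psi_I$ and $y\mapsto G^q(I-y)$ are $T^4$-Lipschitz, and $W$ is $1$-Lipschitz. Restrict $(v,b,g)$ to a $T^{-7}$-net, which has at most $T^{Cm}$ points. Then replace $v^\top z_t$ by the nearest point $\sigma_t$ of $\mathcal G=T^{-6}\mathbb Z\cap[-T,T]$. When $\max_t\|z_t\|_2\le T$, these changes affect every average by at most $C/T\le C\varepsilon$.

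Fix a net point. Now $W_t$ and $\sigma_t$ are $\mathcal F_t$-measurable. Any $X\in[0,1]$ satisfies $\E e^X\le e^{2\E X}$. Applying this conditionally to $W_t\mathbf 1\{w_t\ne\eta_t\}$ and using Markov's inequality gives
\[
\sum_tW_t\mathbf 1\{w_t\ne\eta_t\}\le2p\sum_tW_t+Cd
\]
for all net points, with probability at least $1-\delta/2$. So it suffices to treat $\eta_t$ in place of $w_t$.

Apply Lemma \ref{lem:bracket} in $\R^{n+1}$ to the product of the law of $\eta_t$ and the uniform law on $\mathcal G$, with $\beta=1/(T|\mathcal G|)$. Taking intersections and complements gives $T^{Cn}$ brackets for the slabs $\{(y,\sigma):q^\top y+\sigma\in I\}$. For each $\sigma\in\mathcal G$, the probability that $(\eta_t,\sigma)$ lies in the gap of such a bracket is at most $2/T$.

For a member $B$ of a bracket, the variable $X_t=W_t\mathbf 1\{(\eta_t,\sigma_t)\in B\}$ lies in $[0,1]$. Its conditional variance is at most its conditional mean $m_t$. Freedman's inequality \cite{freedman}, with a union bound over the value of $\lceil\sum_tm_t\rceil$, gives
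\[
\Big|\sum_t(X_t-m_t)\Big|\le C\Big(d+\sqrt{d\textstyle\sum_tm_t}\Big)
\]
for all brackets and net points, with probability at least $1-\delta/2$. Sandwiching extends this inequality to all slabs. Finally, apply it to the intervals $I-\zeta$, average over $\zeta$, and use concavity of the square root.
\end{proof}

Errors of this form are conveniently expressed by the metric
\[
\rho_\kappa(a,b)=|\sqrt{a+\kappa}-\sqrt{b+\kappa}|,\qquad a,b\ge0,\quad\kappa>0 .
\]
Rationalizing the difference shows that
\begin{equation}\label{metric}
\frac12\,\rho_\kappa(a,b)\le\frac{|a-b|}{\sqrt\kappa+\sqrt{a+b}}\le2\rho_\kappa(a,b).
\end{equation}
Concavity of the square root and the triangle inequality in $L^2$ give, respectively,
\begin{equation}\label{metric2}
\rho_\kappa\Big(\sum_ia_i,\sum_ib_i\Big)\le\sum_i\rho_\kappa(a_i,b_i),\qquad
\rho_\kappa(\E X,\E Y)\le\operatorname{ess\,sup}\rho_\kappa(X,Y).
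\end{equation}

A candidate with a small score will force the noise law to be close to a mixture of its own shifts. The next lemma deduces that the law is close to each individual small shift. It is a quantitative statement in the spirit of the Choquet--Deny theorem \cite{cd}. The mixing law may be atomic.

\begin{lemma}\label{lem:unmix}
Let $F$ be $k$-regular and let $G$ be its convolution with the law of $\zeta$. Let $\nu$ be a law on $[\lambda,5\lambda]$, where $\lambda\ge T^{-2}$, and let $\tau\ge T^{-1/2}$. If
\[
\rho_\kappa\big(G(I),(G*\nu)(I)\big)\le\tau\qquad\text{for all intervals }I,
\]
then $\rho_\kappa(F(I),F_s(I))\le Ck^2\tau$ for all intervals $I$ and all $|s|\le4\lambda$.
\end{lemma}

\begin{proof}
By translation and the triangle inequality, it suffices to treat $0\le s\le\lambda$. Call an interval $I$ \emph{safe} if $I+[-6\lambda,\lambda]$ contains no cut point.

\textbf{Step 1: Safe intervals.} If $I$ is safe, then $y\mapsto G(I-y)$ is monotone on $[0,5\lambda]$, since only one piece of $F$ is involved. As $\nu$ is supported on $[s,5\lambda]$, the number $G(I-s)$ lies between $G(I)$ and $(G*\nu)(I)$. Hence $\rho_\kappa(G(I),G(I-s))\le\tau$.

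\textbf{Step 2: Short intervals.} Let $I$ have length at most $7\lambda$. Run a random walk $Y_0=0,Y_1,\dots$ with steps drawn from $\nu$, and freeze it as soon as $I-Y_i$ is safe. The set of $y$ for which $I-y$ is not safe is a union of fewer than $k$ intervals of length at most $14\lambda$. Every step is at least $\lambda$, so the walk visits each of them at most $15$ times. Thus $I-Y_{15k}$ is always safe.

Let $J$ be $I$ or $I-s$. Given $Y_i$, the mean of $G(J-Y_{i+1})$ is either $G(J-Y_i)$ or $(G*\nu)(J-Y_i)$. By the hypothesis and \eqref{metric2},
\[
\rho_\kappa\big(\E G(J-Y_i),\,\E G(J-Y_{i+1})\big)\le\tau .
\]
By Step 1 and \eqref{metric2}, also $\rho_\kappa(\E G(I-Y_{15k}),\E G(I-s-Y_{15k}))\le\tau$. Adding these inequalities gives $\rho_\kappa(G(I),G(I-s))\le(30k+1)\tau$.

\textbf{Step 3: All intervals.} Consider the sets $[y-\lambda,y+6\lambda]$, where $y$ ranges over the cut points. Their endpoints split any interval $I$ into at most $2k$ intervals, each either contained in one of these sets or disjoint from all of them. The former are short and the latter are safe. By \eqref{metric2},
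\begin{equation}\label{Gshift}
\rho_\kappa(G(I),G(I-s))\le62k^2\tau\qquad\text{for all $I$ and all }0\le s\le\lambda .
\end{equation}

\textbf{Step 4: Removing the smoothing.} Let $J$ be a closed interval of length $4T^{-4}$. Its translates $J-5iT^{-4}$, $0\le i<T$, are disjoint, and these shifts are at most $\lambda$. One translate has $G$-mass at most $1/T$. By \eqref{Gshift},
\[
\rho_\kappa(G(J),0)\le62k^2\tau+T^{-1/2}\le63k^2\tau .
\]
The function $\psi_I$ differs from the indicator of $I$ only within $T^{-4}$ of an endpoint. Hence $|F(I)-G(I)|\le G(J_1)+G(J_2)$ for two such intervals $J_1,J_2$. Since $\rho_\kappa(a,b)\le\rho_\kappa(|a-b|,0)$, we obtain $\rho_\kappa(F(I),G(I))\le126k^2\tau$ for every $I$. Together with \eqref{Gshift}, this proves the lemma.
\end{proof}

The last lemma passes from intervals to the robust Hellinger distance. Its first step combines likelihood-ratio thresholding \cite{pjl,cv} with the removal of extreme ratios, as in Huber's robust test \cite{huber}.

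\begin{lemma}\label{lem:witness}
Let $F$ be $k$-regular and $\tau\ge T^{-1/2}$. Suppose that $\rho_\kappa(F(I),F_{s'}(I))\le\tau$ for all intervals $I$ and all $|s'|\le|s|$. Then there is a set $E$ such that
\[
\int_E|dF-dF_s|\le Ck\tau\sqrt\kappa,\qquad
\int_{E^c}(\sqrt{dF}-\sqrt{dF_s})^2\le Ck\tau^2\log T .
\]
\end{lemma}

\begin{proof}
Call two measures $P,Q$ on an interval $J$ \emph{close} if some $E\subseteq J$ satisfies
\[
\int_E|dP-dQ|\le C\tau\sqrt\kappa,\qquad\int_{J\setminus E}(\sqrt{dP}-\sqrt{dQ})^2\le C\tau^2\log T .
\]

\textbf{Step 1: Monotone ratios.} Let $\Pi=P+Q$ have mass at most $3$. Suppose that $X=d(P-Q)/d\Pi$ is monotone, and that $\rho_\kappa(P(I),Q(I))\le3\tau$ for all intervals $I\subseteq J$. We claim that $P$ and $Q$ are close.

For $y\ge0$, the set $\{X>y\}$ is an interval. By \eqref{metric},
\[
V(y):=\int_{\{X>y\}}X\,d\Pi\le6\tau\sqrt\kappa+6\tau\sqrt{\Pi(X>y)} .
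\]
The function $V$ is nonincreasing and right-continuous, and $V(1)=0$. Let $y_0$ be the least $y\ge0$ with $V(y)\le12\tau\sqrt\kappa$, and put $\{X>y_0\}$ in $E$. For $0<y<y_0$,
\[
y\,\Pi(X>y)\le V(y)\le12\tau\sqrt{\Pi(X>y)},
\]
so $\Pi(X>y)\le144\tau^2/y^2$. Splitting the following integral at $T^{-1/2}$ gives
\[
\int_{\{0<X\le y_0\}}X^2\,d\Pi\le\int_0^12y\min\{3,144\tau^2/y^2\}\,dy\le C\tau^2\log T .
\]
Treat $-X$ in the same way. The claim follows from $(\sqrt{dP}-\sqrt{dQ})^2\le X^2d\Pi$.

\textbf{Step 2: A partition.} The cut points of $F$ and $F_s$ divide $\R$ into at most $4k$ cells, which are single points or open intervals. It suffices to show that $F$ and $F_s$ are close on each cell.

Step 1 applies to single points. It also applies to an open cell $J$ if $J$ and $J-s$ lie in the same piece of $F$. Indeed, either both densities vanish, or $f(y-s)/f(y)$ is monotone because $\log f$ is concave or convex on that piece.

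\textbf{Step 3: The remaining cells.} Otherwise a cut point separates $J$ from $J-s$, so $J$ has length $l\le|s|$. Both $f$ and $f_s$ are monotone on $J$, although their ratio need not be. Let $f_0$ be the value of $f$ at the midpoint of $J$, and let $Q$ have constant density $f_0$ on $J$. Its mass is at most $2$.

If an interval $I$ lies in one half of $J$, then $Q(I)$ lies between $F(I)$ and the $F$-mass of the translate $I\pm l/2$ in the other half. So $\rho_\kappa(F(I),Q(I))\le\tau$. For every interval $I\subseteq J$, it follows that
\[
\rho_\kappa(F(I),Q(I))\le2\tau,\qquad\rho_\kappa(F_s(I),Q(I))\le3\tau .
\]
By Step 1, both $F$ and $F_s$ are close to $Q$.

At each point of $J$, one choice $g\in\{f,f_s\}$ satisfies both
\[
|g-f_0|\ge\tfrac12|f-f_s|\qquad\text{and}\qquad|\sqrt g-\sqrt{f_0}|\ge\tfrac14|\sqrt f-\sqrt{f_s}| .
\]
To see this, take the one farther from $f_0$. Both inequalities are immediate unless $f_0$ lies between $f$ and $f_s$, and in that case the second follows from the first by rationalizing. Put the point in $E$ exactly when it lies in the exceptional set for the chosen pair $(g,f_0)$. This shows that $F$ and $F_s$ are close on $J$.
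\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
Work on the event of Lemma \ref{lem:conc}, with $\max_t\|z_t\|_2\le T$. Fix a test and put $\kappa_0=(p\gamma+\varepsilon)^2/\varepsilon$. Write $a\approx b$ if $\rho_{\kappa_0}(a,b)\le C\sqrt\varepsilon$. By \eqref{metric}, this is equivalent, up to the constant, to
\[
|a-b|\le C\big(p\gamma+\varepsilon+\sqrt{\varepsilon(a+b)}\big).
\]
When one of the indices $j,t$ is fixed, the weight $W(u^\top(z_j-z_t)/\lambda)$ has the form allowed in Lemma \ref{lem:conc} as a function of the other. That lemma is uniform in its parameters, so they may depend on the data. We may therefore apply it to the inner sum and then average over the fixed index, using concavity of the square root.

\textbf{The true matrix.} Here $r_t=w_t$. Fixing $j$ and taking $v=-u$ gives
\[
U\approx\langle G^q(I+u^\top z_t)\rangle .
\]
Fixing $t$ and taking $v=0$, with the interval $I+u^\top z_t$, gives the same relation for $U'$. Hence $U\approx U'$. For $C_0$ large enough this proves $S(\bar A)\le p$, and \eqref{swap} gives $S(\hat A)\le p+\varepsilon$.

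\textbf{A matrix with a small score.} Let $S(A)\le p+\varepsilon$, so that $U\approx U'$ for every test. If $\Delta=0$ there is nothing to prove. Otherwise, since \eqref{oracle} is invariant under rescaling $q$, we may assume that $u=\Delta$ is a unit vector. Write $F=F^q$ and $G=G^q$. From $q^\top r_t=q^\top w_t+u^\top z_t$ we get
\[
U=\langle\psi_I(q^\top w_t)\rangle,\qquad U'=\big\langle\psi_I\big(q^\top w_j+u^\top(z_j-z_t)\big)\big\rangle .
\]
Fix a scale $\lambda$ with $\gamma>0$. Let $\nu$ be the law of $u^\top(z_j-z_t)$ when $(j,t)$ is drawn in proportion to its weight. It is supported on $[\lambda,5\lambda]$. Lemma \ref{lem:conc}, applied with $v=0$ to $U$ and with $v=u$ to $U'$, gives
\[
\gamma G(I)\approx U\approx U'\approx\gamma(G*\nu)(I).
\]
Put $\varepsilon'=\varepsilon/\gamma$ and $\kappa=\kappa_0/\gamma=(p+\varepsilon')^2/\varepsilon'$. After normalization,
\begin{equation}\label{fixedpoint}
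\rho_\kappa\big(G(I),(G*\nu)(I)\big)\le C\sqrt{\varepsilon'}\qquad\text{for all intervals }I .
\end{equation}
No shape condition has been used so far.

Since $\varepsilon'\ge1/T$, Lemmas \ref{lem:unmix} and \ref{lem:witness} apply. For each $|s|\le4\lambda$ they give a set $E$ with
\[
\int_E|dF-dF_s|\le Ck^3(p+\varepsilon'),\qquad\int_{E^c}(\sqrt{dF}-\sqrt{dF_s})^2\le Ck^5\varepsilon'\log T .
\]
If $p\ge\varepsilon'$, apply Proposition \ref{prop:D}(a). If $p<\varepsilon'$, add the two bounds to get $H^2(F,F_s)\le Ck^5\varepsilon'\log T$. In both cases,
\begin{equation}\label{onescale}
\gamma\,D_{Ck^3p}(4\lambda;F)\le Ck^5\varepsilon\log T .
\end{equation}
This also holds when $\gamma=0$.

At most $2\gamma T^2$ pairs have $|u^\top(z_j-z_t)|\in[2\lambda,4\lambda]$. By \eqref{onescale}, they contribute at most $Ck^5d\log T$ to the left side of \eqref{oracle}. Pairs with separation below $1/T$ contribute nothing. The remaining range $[1/T,2T]$ is covered by $C\log T$ dyadic scales $\lambda\in[T^{-2},T]$. Summing over these scales proves \eqref{oracle}.
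\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:upper}}]
Take a $T^{-2}$-net of unit vectors $u$ and a $T^{-1}$-net of $b\in[-T,T]$. By Assumption \ref{as:exc} and the Chernoff bound for adapted indicators, with probability at least $1-\delta$ every net point has at least $\gamma_0T$ times $t$ with $|u^\top z_t-b|\ge2\lambda_0$. Rounding to the net costs at most $2/T\le\lambda_0$. Taking $b=u^\top z_j$, we find that for every unit $u$ at least $\gamma_0T^2$ pairs satisfy $|u^\top(z_j-z_t)|\ge\lambda_0$.

(a) Keeping only these pairs in \eqref{oracle} gives
\[
\gamma_0T\,D_{Ck^3p}(\lambda_0\|\Delta\|_2/2;F^q)\le Ck^5d\log^2T,
\]
which is \eqref{normupper}.

(b) Assume $\Delta\ne0$, let $R=\|\Delta\|_2$, and divide $q$ by $R$. Some dyadic scale $\lambda\in[\lambda_0/2,T]$ has $\gamma\ge c\gamma_0/\log T$. For a half-line $I$, the function $y\mapsto G(I-y)$ is monotone for every law $G$. So \eqref{fixedpoint} shows that half-open intervals of length $\lambda$ have $G$-mass at most $C\beta$. Hence intervals of length $\lambda/2$ have $F$-mass at most $C\beta$. Covering the rescaled interval of length $\sigma/R$ gives $1/2\le C\beta(1+2\sigma/(\lambda R))$. For $\beta\le c$, this implies $R\le C\sigma\beta/\lambda_0$.
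\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:pf2}

Shifts of $F$ can have infinite Kullback--Leibler divergence from $F$. As in \cite{cs}, we separate a small exceptional part of each law. An observation from that part reveals at most one linear function of $\theta$.

\begin{lemma}\label{lem:split}
Let $P,F$ be laws and $b\in(0,1/2)$. Put $P^\circ=\min\{P,4F\}$, and write $P=P^\circ+\beta R$ with $\beta\ge0$ and $R$ a law. On $\{0,1\}\times\R$, let $\widetilde P$ have the two components $(P^\circ,\beta R)$, and let $\widetilde Q$ have the components $((1-b)F,bR)$. Then
\[
\mathrm{KL}(\widetilde P\,\|\,\widetilde Q)\le\big(9+4\log(1/b)\big)H^2(P,F)+2b .
\]
\end{lemma}

\begin{proof}
Where $dP>4\,dF$ we have $dP\le4(\sqrt{dP}-\sqrt{dF})^2$, so $\beta\le4H^2(P,F)$. The ratio $y=dP^\circ/dF$ lies in $[0,4]$, where $y\log y-y+1\le(y-1)^2\le9(\sqrt y-1)^2$. Since $\int y\,dF\le1$, it follows that $\int y\log y\,dF\le9H^2(P,F)$. The divergence equals
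\[
\int y\log y\,dF-(1-\beta)\log(1-b)+\beta\log(\beta/b),
\]
and the bound follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
In this proof $c$ is one sufficiently small constant.

\textbf{The attack.} For each $s$, choose a law $P_s$ with
\[
\TV(P_s,F_s)\le p,\qquad H^2(P_s,F)\le D_p(|s|;F)+c/T^2 .
\]
The admissible pairs $(s,P_s)$ form a Borel set, so the choice can be made universally measurable. Put $s_t=\theta^\top z_t$ and $Y_t=x^{(1)}_{t+1}-a_0^\top z_t$. Without attack, $Y_t$ has conditional law $F_{s_t}$. The adversary uses a maximal coupling, independent of the other noise coordinates, to change this law to $P_{s_t}$. It intervenes with conditional probability at most $p$.

\textbf{Three experiments.} Apply Lemma \ref{lem:split} to $P_{s_t}$ with $b=c/T$, and call time $t$ \emph{marked} if the added binary variable equals $1$. We define three laws for $\theta$, the marks and the trajectory. They share the prior, the law of $x_0$, and the transitions of coordinates $2,\dots,n$.
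\begin{itemize}
\item $\mathbf P$ uses $\widetilde P$ at every time. This is the true experiment with marks added.
\item $\mathbf Q$ uses $\widetilde Q$ at every time.
\item $\mathbf P'$ uses $\widetilde P$ at time $t$ if $\sum_{j\le t}D_p(|s_j|;F)\le cm/\log T$, and $\widetilde Q$ otherwise.
\end{itemize}
The last rule is well defined because $s_t$ is determined before transition $t$. The laws $\mathbf P$ and $\mathbf P'$ agree on the second event in \eqref{lower}. By the chain rule and Lemma \ref{lem:split},
\[
\mathrm{KL}(\mathbf P'\,\|\,\mathbf Q)\le\big(9+4\log(T/c)\big)\Big(\frac{cm}{\log T}+\frac cT\Big)+2c\le m .
\]

\textbf{Estimation under $\mathbf Q$.} The marks are i.i.d.\ Bernoulli$(c/T)$ and independent of $\theta$. More than $m/2$ times are marked with probability at most $c^{m/2}$. An unmarked transition does not depend on $\theta$, and a marked one depends on it only through $s_t$.

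Reveal the marks, and the values $s_t$ at marked times, to the estimator. Each $z_t$ is a function of earlier observations. By induction on $t$, the posterior of $\theta$ is Gaussian, and its covariance is $r^2/m$ times the projection onto the orthogonal complement of the marked $z_t$. If at most $m/2$ times are marked, this complement has dimension $i\ge m/2$. A ball of radius $cr$ then has posterior probability at most
\[
\PP(\chi_i^2\le c^2m)\le(ec^2m/i)^{i/2}\le(2ec^2)^{m/4}.
\]
For $\mathcal E=\{\|\hat a_1-\bar a_1\|_2\le cr\}$, we conclude that $\mathbf Q(\mathcal E)\le c^{m/2}+(2ec^2)^{m/4}\le e^{-8m}$.

By data processing for the indicator of $\mathcal E$,
\[
\mathbf P'(\mathcal E)\le\frac{\mathrm{KL}(\mathbf P'\|\mathbf Q)+\log2}{\log(1/\mathbf Q(\mathcal E))}\le\frac{m+\log2}{8m}\le\frac14 .
\]
The probability in \eqref{lower} is at most $\mathbf P'(\mathcal E)$, which proves the theorem.
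\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:lower}}]
Take $r=h/(3B)$. Markov's inequality gives $\PP(\|\theta\|_2>3r)\le1/9$. The bound $\max_t|\theta^\top z_t|\le B\|\theta\|_2$ always holds in case (i). In case (ii) it holds with probability at least $7/8$, because the features are Gaussian and independent of $\theta$.

So with probability at least $3/4$ we have $|\theta^\top z_t|\le h$ for all $t$, and then the second event in \eqref{lower} occurs by \eqref{normlower}. Theorem \ref{thm:lower} now gives $\PP(\|\hat a_1-\bar a_1\|_2\le cr)\le1/2$. The same inequality holds for at least one value of $\theta$.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that one estimator adapts to every piecewise-regular noise law and to the attack probability, from a single trajectory. For independent noise components and well-excited bounded or Gaussian features, its error matches that of an oracle up to logarithms, constants of the system, and powers of the number of pieces in the sample size and the attack probability. The rate $T^{-1/2}$ under smooth noise and exact recovery under sparse attacks are two values of the same modulus. The sharp dependence on the number of pieces and the optimal rate for general dependent noise coordinates are not settled here.

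\end{document}
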